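# Iterated Recursive Unfolding Is Nearly Instance-Optimal for Low-Rank Tensors under the Tensor PCA Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive unfolding estimates one axis of a noisy tensor, contracts that axis away, and then faces a much lower recovery threshold on the others. We ask how much of a general low-rank signal can be recovered by repeating this step. We consider tensors of fixed order with $N$ entries, polynomially related axis lengths, and standard Gaussian noise. The signal has multilinear rank $N^{o(1)}$ and polynomially growing norm, and its core is otherwise arbitrary. To each core we attach an error level, defined by the least solution of a matrix equation. An iterated form of recursive unfolding attains this level without knowing the core, at the cost of a factor $N^{o(1)}$ in signal strength. Conversely, assume that rank-one tensor PCA of every even order is hard to detect below its conjectured threshold. Then, for each core in random orientation, no polynomial-time estimator beats this level, up to an arbitrarily small power of $N$ in signal strength. As a consequence, under the same conjecture, a perturbation of the signal smaller than the statistical error can change the best polynomial-time error by a power of $N$.

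## 1 Introduction

Low-rank structure in a noisy tensor is usually extracted by turning the tensor into a matrix. Richard and Montanari [18] introduced the rank-one spiked tensor model and studied unfolding and recursive unfolding. Hopkins et al. [11] introduced partial tracing. Feldman and Donoho [9], extending [3], showed that unfolding has a sharp threshold at signal strength $N^{1/4}$ for a wide range of shapes, and that partial tracing has the same threshold.

They also proved that recursive unfolding is exact above this threshold. After an axis of length $n_1$ has been contracted, the remaining tensor has threshold $(N/n_1)^{1/4}$, which the signal far exceeds. In rank one this surplus only improves accuracy. In higher rank, a contraction may expose components that were too weak to be seen, and these may in turn expose others. We ask where this process stops, and whether any efficient method gets further.

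### 1.1 Contributions

Under the assumptions of Section 1.3, we prove the following.

- Iterated recursive unfolding attains an explicit error function $R$ of the core, up to a subpolynomial factor in signal strength (Theorem 3.1). This is unconditional and requires no spectral gap.
- Under the tensor PCA conjecture, $R$ bounds the error of every polynomial-time estimator from below, up to a factor $N^\delta$ in signal strength (Theorem 4.1). This holds for each core separately, in random orientation. It covers supersymmetric signals, where partial tracing is available.
- Under the conjecture, we locate the threshold exponent of a weak spike correlated with a strong one. We also exhibit two signals whose unfoldings have asymptotically equal singular values, but whose polynomial-time errors differ by a power of $N$ (Section 5).

### 1.2 Related Work

The closest results are those of Zhang and Xia [23]. For $n\times n\times n$ signals of bounded multilinear rank, they attain the minimax rate when all nonzero singular values of the unfoldings exceed a multiple of $n^{3/4}$. They prove conditional hardness below that order for the worst core. Kumar et al. [13] allow approximately low-rank signals, assuming a spectral gap of the same order. Neither result determines what can be done for a given core with weak components. Orthogonal and correlated spikes are studied in [2] and [17]. That a lower-order observation can help is familiar from the spiked matrix-tensor model [19].

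Our algorithm combines recursive unfolding, whose higher-rank form is the sequentially truncated HOSVD [21], with the growing subspaces of tensor Krylov methods [20]. Our matrix equation has the form of the state evolution of approximate message passing [12, 15, 18, 24], with added side information of squared correlation $n_j^{-1/2}$. The significance of that scale in rank one is known from [1, 18]. The new point is that this equation describes polynomial-time estimation when no side information is given, for cores with entries on arbitrarily many scales.

The lower bound uses Gaussian cloning [6] and conditioning in the style of [4]. Reductions between tensor PCA problems of different orders appear in [7].

### 1.3 Model and Notation

Fix $k\ge3$ and $c_0>0$. We observe
$$X=X_0+Z\in\mathbb R^{n_1\times\cdots\times n_k},\qquad X_0=(U_1\otimes\cdots\otimes U_k)S. \tag{1.1}$$
The core $S$ lies in $(\mathbb R^r)^{\otimes k}$, each $U_j$ is a *frame* (an $n_j\times r$ matrix with orthonormal columns), and $Z$ has i.i.d. $\mathcal N(0,1)$ entries. Write $N(J)=\prod_{j\in J}n_j$ and $N=N([k])$. We consider sequences of problems with $N\to\infty$ and
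$$N^{c_0}\le n_1\le\dots\le n_k,\qquad r=N^{o(1)},\qquad N^{c_0}\le\|S\|_F\le N^{1/c_0}. \tag{1.2}$$

The rows of the unfolding $\mathrm{Mat}_j$ are indexed by axis $j$. In a tensor product, each factor acts on the axis named by its subscript, and the identity acts on omitted axes. The orthogonal projection onto $W$ is $\Pi_W$. Put
$$p=\lceil r\log N\rceil=N^{o(1)}.$$
We write $a\lesssim b$ if $a\le p^Cb$ for a constant $C$ and all large $N$. For matrices this refers to the semidefinite order. "W.h.p." means with probability tending to one. The map
$$\psi(A)=I-(I+A)^{-1}$$
is an order isomorphism from $\{A\succeq0\}$ onto $\{0\preceq P\prec I\}$.

To *split* $X$ into $q$ copies, generate $q-1$ further noise tensors and mix the $q$ tensors by an orthogonal matrix whose first column is $q^{-1/2}\mathbf 1$. The results equal $q^{-1/2}X_0$ plus independent standard Gaussian noises.

### 1.4 The Spiked Matrix Model

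We use three matrix estimates, none of which needs a spectral gap. In them, $n\ge N^{c_0}/2$ and $G$ is an $n\times m$ standard Gaussian matrix. Each conclusion holds with probability $1-O(N^{-c})$ for some $c>0$. The first is a variant of the bounds in [8].

**Lemma 1.1.** *Let $n\le m$ and $\operatorname{rank}A\le r$. If $W$ contains the first $r$ left singular vectors of $A+G$, then $\|(I-\Pi_W)A\|_F^2\lesssim\sqrt{nm}$.*

**Lemma 1.2.** *Let $m\lesssim1$, let $H$ be a frame, and let $Y=HB+G$. Then $H^\top\Pi_{\operatorname{col}Y}H=\psi(\Lambda)$ for some $\Lambda\succeq0$, and for some $\xi\lesssim1$,*
$$\frac{BB^\top}{4n}-\frac\xi nI\preceq\Lambda\preceq\frac{4BB^\top}{n}+\frac\xi nI .$$

**Lemma 1.3.** *Let $U$ be a frame and $p\le\dim W\lesssim1$. If $V$ is a uniformly random $p$-dimensional subspace of $W$, then $U^\top\Pi_WU\lesssim U^\top\Pi_VU$.*

## 2 The Error Function

For a tuple $P=(P_1,\dots,P_k)$ of positive semidefinite $r\times r$ matrices, let
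$$\Phi_j(P)=n_j^{-1}\,\mathrm{Mat}_j(S)\Big(\bigotimes_{l\ne j}P_l\Big)\mathrm{Mat}_j(S)^\top .$$
This map is linear and increasing in each $P_l$, $l\neq j$. For $\theta>0$, consider the equations
$$\Gamma_j=n_j^{-1/2}I+\theta\,\Phi_j\big(\psi(\Gamma_1),\dots,\psi(\Gamma_k)\big),\qquad j\in[k]. \tag{2.1}$$
Iterating the right-hand side from zero gives a bounded increasing sequence, whose limit $\Gamma(\theta)$ solves (2.1).

Call a positive semidefinite tuple $\bar\Gamma$ a *supersolution* if it satisfies (2.1) with $\succeq$ in place of equality. By induction along the iteration, every supersolution dominates $\Gamma(\theta)$. Define
$$Q_j(\theta)=\psi(\Gamma_j(\theta)),\qquad R(\theta)=\Big\langle S,\Big(I-\bigotimes_jQ_j(\theta)\Big)S\Big\rangle . \tag{2.2}$$
The parameter $\theta$ multiplies the signal-to-noise ratio, and $R$ is nonincreasing in $\theta$.

By Lemma 1.2, $\psi\circ\Phi_j$ describes a step of power iteration. The term $n_j^{-1/2}I$ will account for all the unfoldings.

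For $J\subseteq[k]$, let $P^J$ be the tuple $P$ with $P_l$ replaced by $I-P_l$ for $l\in J$, and put
$$e_J(P)=\Big\langle S,\Big(\bigotimes_lP^J_l\Big)S\Big\rangle .$$
If $P_l=U_l^\top\Pi_{W_l}U_l$, then $e_J$ is the signal energy lying outside $W_l$ on exactly the axes in $J$. For $j\in J$ we have $e_J(P)=n_j\operatorname{tr}[(I-P_j)\Phi_j(P^J)]$. Hence, whenever $0\preceq P_l\prec I$ for all $l$,
$$\Phi_j(P^J)\preceq n_j^{-1}e_J(P)\,(I-P_j)^{-1}. \tag{2.3}$$

At the solution of (2.1), each block with $|J|\ge2$ is controlled by its own unfolding threshold.

**Lemma 2.1.** *Let $Q=Q(\theta)$. Then $e_{\{j\}}(Q)\le rn_j/\theta$, and $e_J(Q)\le r^{k-1}N(J)^{1/2}/\theta$ for $|J|\ge2$.*

The next lemma passes from individual axes to the tensor.

**Lemma 2.2.** *If $\alpha\ge0$, $0\preceq P_j,P_j'\preceq I$, and $I-P_j\preceq(1+\alpha)(I-P'_j)$ for all $j$, then $I-\bigotimes_jP_j\preceq(1+\alpha)(I-\bigotimes_jP'_j)$.*

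## 3 Iterated Recursive Unfolding

The algorithm keeps a growing subspace for each axis. It discards nothing, because a vector whose correlation with the signal tends to zero may still be useful (Theorem 5.2).

**Algorithm 1.** Input: $X$ and $r$.

1. Split $X$ into copies $X^0,\dots,X^p$. Let $W_j^0\subset\mathbb R^{n_j}$ be any fixed $p$-dimensional subspace.
2. For $t=0,\dots,p-1$:
   - For each $l$, let $V_l$ be an orthonormal basis of a uniformly random $p$-dimensional subspace of $W_l^t$. Initialize $W_l^{t+1}=W_l^t$.
   - For each nonempty $J\subseteq[k]$, let $j=\min J$. Add to $W_j^{t+1}$ the first $p^{k-1}$ left singular vectors of $\mathrm{Mat}_j\big((\bigotimes_{l\notin J}V_l^\top)X^t\big)$.
3. Return $\widehat W_j=W_j^p$ and $\widehat X=\sqrt{p+1}\,(\bigotimes_j\Pi_{\widehat W_j})X^p$.

The case $J=[k]$ is unfolding, the case $|J|=1$ is power iteration, and the cases in between are stages of recursive unfolding. Fewer than $2^kp$ singular value decompositions are computed, and $\dim\widehat W_j\lesssim1$.

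**Theorem 3.1.** *There is a constant $C$, depending only on $k$, with the following property. Under (1.1) and (1.2), for arbitrary frames and $\theta=p^{-C}$, w.h.p.*
$$U_j^\top(I-\Pi_{\widehat W_j})U_j\preceq(1+2n_j^{-1/2})\big(I-Q_j(\theta)\big),\qquad j\in[k], \tag{3.1}$$
$$\|\widehat X-X_0\|_F^2\le(1+o(1))\,R(\theta). \tag{3.2}$$

## 4 Optimality

Algorithms are randomized and may be nonuniform. We treat real arithmetic, Gaussian sampling, and matrix factorizations as exact. Our hardness assumption concerns rank-one signals only.

**Conjecture (tensor PCA).** *Fix an even $K\ge4$ and $\eta>0$. Let $y$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $G\in(\mathbb R^d)^{\otimes K}$ have i.i.d. standard Gaussian entries. Every polynomial-time test between $d^{K/4-\eta}y^{\otimes K}+G$ and $G$ has advantage $o(1)$ as $d\to\infty$.*

Evidence comes from sum-of-squares lower bounds [10], low-degree lower bounds [14], and reductions from variants of planted clique [5].

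**Theorem 4.1.** *Assume the conjecture and (1.2), and fix $\delta,\varepsilon>0$. Let the $U_j$ be independent uniformly random frames. Suppose a polynomial-time algorithm, given $X$ and $S$, returns a tensor $\widetilde X$ and subspaces $\widetilde W_j$ of dimension $N^{o(1)}$. Then w.h.p.*
$$U_j^\top(I-\Pi_{\widetilde W_j})U_j\succeq(1-\varepsilon)\big(I-Q_j(N^\delta)\big),\qquad j\in[k], \tag{4.1}$$
$$\|\widetilde X-X_0\|_F^2\ge(1-\varepsilon)\,R(N^\delta). \tag{4.2}$$
*The same holds if the axis lengths are equal, $S$ is supersymmetric, and $U_1=\dots=U_k$ is one uniformly random frame. For equal axis lengths, the conjecture is needed only at $K=2k$.*

Replacing $S$ by $aS$ replaces $R(\theta)$ by $a^2R(a^2\theta)$. Since $N^{2\delta}p^{-C}\ge N^\delta$ for large $N$, the two theorems give the following.

**Corollary 4.1.1.** *In the setting of Theorem 4.1, apply Algorithm 1 to $N^\delta X_0+Z$. W.h.p. its relative squared error is at most $1+\varepsilon$ times that of any given polynomial-time estimator applied to $X_0+Z$, even one that knows $S$.*

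We make no claim about sharp constants in signal strength. In the rank-one supersymmetric model, every constant multiple of $N^{1/4}$ is already tractable in polynomial time [16].

## 5 Recovery Thresholds for Weak Components

In this section all axes have length $n$ and the rank is bounded. With unlimited computation, rank-constrained least squares has squared error $O(n)$. Upper bounds below refer to Algorithm 1 and are unconditional. Lower bounds assume the conjecture and independent uniformly random frames. All hold w.h.p.

**Theorem 5.1.** *Fix $\delta>0$ and let $S=\lambda\bigotimes_ju_j+\mu\bigotimes_jv_j$, where $n^{k/4+\delta}\le\lambda\le n^{O(1)}$ and $0<\mu\le\lambda$. Here $u_j,v_j\in\mathbb R^2$ are unit vectors with $\frac12\ge|\langle u_1,v_1\rangle|\ge\dots\ge|\langle u_k,v_k\rangle|$. Put*
$$\gamma_j=\max\{|\langle u_j,v_j\rangle|,\,n^{-1/4}\},\qquad\mu_*=\frac{\sqrt n}{\gamma_1\cdots\gamma_{k-2}} .$$
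*If $\mu\ge n^\delta\mu_*$, the squared error of Algorithm 1 is $\lesssim n$. If $\mu\le n^{-\delta}\mu_*$, every polynomial-time estimator has squared error at least $\mu^2/3$.*

As the correlations grow, the threshold of the weak spike thus moves from $n^{k/4}$ down to order $\sqrt n$.

Next let $k=r=3$, and let $\mathbf e_{ijl}$ denote the coordinate tensors.

**Theorem 5.2.** *Fix $b<\frac12<a<\frac34$ with $a+b>1$. Let*
$$S=n(\mathbf e_{111}+\mathbf e_{222})+n^a\mathbf e_{333},\qquad S'=S+n^b\mathbf e_{312}.$$
*For the core $S$, every polynomial-time estimator has squared error at least $(1-o(1))n^{2a}$. For the core $S'$, Algorithm 1 has squared error $\lesssim n$.*

Here $\|S'-S\|_F^2=o(n)$, and corresponding singular values of the unfoldings of $S$ and $S'$ have ratio tending to one. The added term lies below the noise level even of a single fiber of $X$. It supplies a vector with correlation of roughly $n^{b-1/2}$, and contracting with that vector exposes the third spike.

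## Proofs

We use the standard fact that the singular values of an $a\times b$ standard Gaussian matrix lie in $[\sqrt a-\sqrt b-s,\ \sqrt a+\sqrt b+s]$ with probability at least $1-2e^{-s^2/2}$ [22, Corollary 5.35].

**Proof of Lemma 1.1.** Let $\Pi$ project onto an $r$-dimensional space containing the rows of $A$, and let $A'=A+G\Pi$. Then
$$(A+G)(A+G)^\top-(m-r)I=A'A'^\top+\mathcal E,\qquad\mathcal E=G(I-\Pi)G^\top-(m-r)I .$$
With the required probability, $\|\mathcal E\|_2=O(\sqrt{nm})$ and $\|G\Pi\|_2^2=O(n)$. As $\operatorname{rank}A'\le r$, the $(r+1)$-th eigenvalue of $A'A'^\top+\mathcal E$ is at most $\|\mathcal E\|_2$. Every unit vector $x\perp W$ therefore satisfies $\|A'^\top x\|_2^2\le2\|\mathcal E\|_2$, so $\|A^\top x\|_2^2=O(\sqrt{nm})$. Passing to the squared Frobenius norm costs a factor $r$. □

**Proof of Lemma 1.2.** Let $B'=B+H^\top G$ and $\Sigma=G^\top(I-HH^\top)G$. Then
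$$H^\top\Pi_{\operatorname{col}Y}H=B'(B'^\top B'+\Sigma)^{-1}B'^\top=\psi(B'\Sigma^{-1}B'^\top).$$
With the required probability, $\frac n2I\preceq\Sigma\preceq2nI$ and $\xi:=4\|H^\top G\|_2^2\lesssim1$. The claim follows from $\frac12BB^\top-\frac\xi4I\preceq B'B'^\top\preceq2BB^\top+\frac\xi2I$. □

**Proof of Lemma 1.3.** Identify $W$ with $\mathbb R^w$ and write $V=\operatorname{col}\Omega$, where $\Omega$ is a $w\times p$ standard Gaussian matrix. Then $\Pi_V\succeq\Omega\Omega^\top/\|\Omega\|_2^2$. With probability $1-O(e^{-cp})$ we have $\|\Omega\|_2^2\le9w$. With the same probability, $\|\Omega^\top x\|_2^2\ge p\|x\|_2^2/4$ for all $x\in\operatorname{col}(\Pi_WU)$, since this space has dimension at most $r=o(p)$. □

**Proof of Lemma 2.1.** Write $D_j=I-Q_j=(I+\Gamma_j)^{-1}$, so that $Q_j=D_j^{1/2}\Gamma_jD_j^{1/2}$. The first claim follows from
$$e_{\{j\}}(Q)=n_j\operatorname{tr}(D_j\Phi_j(Q))\le n_j\operatorname{tr}(D_j\Gamma_j)/\theta\le rn_j/\theta .$$
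Since $\Gamma_l\succeq n_l^{-1/2}I$, we have
$$D_l\preceq n_l^{1/2}Q_l. \tag{6.1}$$
It therefore suffices to prove the second claim for $J=\{i,j\}$.

The tensor $(\bigotimes_{l\notin J}Q_l^{1/2})S$ has $r^{k-2}$ slices along the axes $i,j$. Let $M$ be one of them, and put $B=D_i^{1/2}MD_j^{1/2}$. By (2.1), $\Gamma_i\succeq\theta n_i^{-1}MQ_jM^\top$. Consequently
$$\Gamma_i\succeq Q_i\succeq\theta n_i^{-1}B\Gamma_jB^\top,\qquad\text{and likewise}\qquad\Gamma_j\succeq\theta n_j^{-1}B^\top\Gamma_iB .$$
Combining these gives $\Gamma_i\succeq\theta^2(n_in_j)^{-1}BB^\top\Gamma_iBB^\top$. Evaluate both sides at a leading eigenvector of $BB^\top$. As $\Gamma_i\succ0$, we obtain $\|B\|_2^2\le\sqrt{n_in_j}/\theta$. Finally, $e_J(Q)$ is the sum of $\|B\|_F^2$ over the slices. □

**Proof of Lemma 2.2.** With $s=(1+\alpha)^{-1}$, we have $\bigotimes_jP_j'\preceq\bigotimes_j(I-s(I-P_j))$. In a product eigenbasis of the $P_j$, it remains to show
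$$1-\prod_j(1-sa_j)\ge s\Big(1-\prod_j(1-a_j)\Big),\qquad a_j\in[0,1].$$
This holds because the left-hand side is concave in $s\in[0,1]$ and vanishes at zero. □

**Proof of Theorem 3.1.** We find a round in which the algorithm makes little progress, and show that its state in that round yields a supersolution. In this proof the exponents hidden in $\lesssim$ depend only on $k$.

The noise in $X^t$ is independent of the bases $V_l$ used in round $t$. By a union bound, we may assume that all $O(p)$ applications of Lemmas 1.1–1.3 below succeed. Let $\zeta=N^{-1-2/c_0}$, so that $\zeta\|S\|_F^2\le1/N$, and define
$$P_j^t=(1-\zeta)\,U_j^\top\Pi_{W_j^t}U_j,\qquad\Lambda_j^t=\psi^{-1}(P_j^t).$$

*Step 1: a slow round.* The matrices $\Lambda_j^t+n_j^{-1/2}I$ increase with $t$ and have eigenvalues in $[N^{-1},\zeta^{-1}]$. The sum of their log-determinants thus grows by $O(r\log N)=O(p)$ over all $p$ rounds. In some round $t<p$ it grows by $O(1)$. For this round,
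$$\Lambda_j^{t+1}+n_j^{-1/2}I\lesssim\Lambda_j^t+n_j^{-1/2}I,\qquad I-P_j^t\lesssim I-P_j^{t+1}. \tag{6.2}$$
The second inequality follows from the first by adding $(1-n_j^{-1/2})I$ and inverting. Fix this $t$, and write $P=P^t$ and $\Lambda_j=\Lambda_j^t$. Lemma 1.3 gives
$$P_l\lesssim U_l^\top V_lV_l^\top U_l. \tag{6.3}$$

*Step 2: power iteration.* For $J=\{j\}$, the algorithm adds the whole column space of a matrix $U_jB+G$ with $p^{k-1}$ columns. By (6.3), $n_j\Phi_j(P)\lesssim BB^\top$.

Let $\Lambda$ be given by Lemma 1.2. For large $N$ we have $\|\Lambda\|_2\le\|S\|_F^2$, so $\zeta(2+\|\Lambda\|_2)\le1$. It follows that
$$P_j^{t+1}\succeq(1-\zeta)\psi(\Lambda)\succeq\psi(\Lambda/2),$$
that is, $\Lambda\preceq2\Lambda_j^{t+1}$. Lemma 1.2 and (6.2) now give
$$\Phi_j(P)\lesssim\Lambda_j+n_j^{-1/2}I. \tag{6.4}$$

*Step 3: unfolding.* Let $|J|\ge2$ and $j=\min J$. The matrix formed by the algorithm has $N(J)p^{k-|J|}$ entries and at least as many columns as rows. Lemma 1.1 and (6.3) imply
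$$\Big\langle S,\Big((I-P_j^{t+1})\otimes\bigotimes_{l\notin J}P_l\Big)S\Big\rangle\lesssim N(J)^{1/2}+\zeta\|S\|_F^2 .$$
Using (6.2) on axis $j$, and $I-P_l\preceq I$ on the other axes of $J$, we get
$$e_J(P)\lesssim N(J)^{1/2}. \tag{6.5}$$

*Step 4: the supersolution.* Let $\bar\Gamma_j=\Lambda_j+2n_j^{-1/2}I$. The scalar inequality $\psi(x+a)\le\psi(x)+a(1-\psi(x))$ gives $\psi(\bar\Gamma_l)\preceq P_l+2n_l^{-1/2}(I-P_l)$. By multilinearity,
$$\Phi_j(\psi(\bar\Gamma))\preceq\Phi_j(P)+2^k\sum_{J\ni j,\ |J|\ge2}N(J\setminus\{j\})^{-1/2}\,\Phi_j(P^J).$$
By (2.3) and (6.5), each summand is $\lesssim n_j^{-1/2}(I+\Lambda_j)$. Together with (6.4), this shows that
$$\Phi_j(\psi(\bar\Gamma))\preceq p^C(\Lambda_j+n_j^{-1/2}I)$$
for some $C=C(k)>0$. Hence $\bar\Gamma$ is a supersolution for $\theta=p^{-C}$, and
$$I+\Gamma_j(\theta)\preceq(1+2n_j^{-1/2})(I+\Lambda_j).$$
Inverting and using $W_j^t\subseteq\widehat W_j$ proves (3.1).

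*Step 5: the error.* By Lemma 2.2, the part of $X_0$ orthogonal to $\bigotimes_j\widehat W_j$ has squared norm at most $(1+2n_1^{-1/2})R(\theta)$. The rest of the squared error is $p+1$ times a chi-squared variable with $\prod_j\dim\widehat W_j$ degrees of freedom, and is $\lesssim1$ w.h.p. This is negligible, because $\Gamma_1(\theta)\preceq(1+\|S\|_F^2/n_1)I$ implies
$$R(\theta)\ge\frac{\|S\|_F^2}{2+\|S\|_F^2/n_1}\ge\frac{N^{c_0}}3 .$$
This proves (3.2). □

**Proof of Theorem 4.1.** We reveal part of each frame and part of $X$, until every remaining block that involves the unrevealed parts of the frames is below threshold. We then build all those blocks from one rank-one instance by partial tracing.

Let $\theta=N^\delta$, $\Gamma_j=\Gamma_j(\theta)$, $Q_j=Q_j(\theta)$, $D_j=I-Q_j$, and $L=\lceil1/\delta\rceil$. The exponents in $\lesssim$ may now depend on $\delta$. We first treat independent frames.

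*Step 1: revealing fibers.* A uniformly random frame can be generated as
$$U_j=V_jQ_j^{1/2}+H_j^0D_j^{1/2},$$
where $[V_j\ H_j^0]$ is uniform among matrices with $2r$ orthonormal columns. Let $W_j^{-1}=\{0\}$ and $W_j^0=\operatorname{col}V_j$, and define
$$W_{-j}^t=\bigotimes_{l\ne j}W_l^t,\qquad W_j^{t+1}=W_j^t+\mathrm{Mat}_j(X)\,W_{-j}^t,\qquad\mathcal R_t=\sum_j\mathbb R^{n_j}\otimes W_{-j}^t .$$
These subspaces differ from those of Algorithm 1. For $t\le L$ we have $\dim W_j^t\lesssim1$. Put $P_j^t=U_j^\top\Pi_{W_j^t}U_j$ and $E_j^t=I-P_j^t$, so that $P^{-1}=0$ and $P^0=Q$.

Let $\mathcal F_t$ be generated by the subspaces $W_j^s$ with $s\le t$, the matrices $\Pi_{W_j^t}U_j$, and the projection of $X$ onto $\mathcal R_{t-1}$. We claim that, conditionally on $\mathcal F_t$:

- (a) $(I-\Pi_{W_j^t})U_j=H_j^t(E_j^t)^{1/2}$, where the $H_j^t$ are independent uniform frames in $(W_j^t)^\perp$;
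- (b) the projection of $Z$ onto $\mathcal R_{t-1}^\perp$ is standard Gaussian on that space and independent of these frames.

This is clear for $t=0$. Assume it for $t$, and let
$$\mathcal B_J^t=\bigotimes_{j\in J}(W_j^t)^\perp\otimes\bigotimes_{l\notin J}W_l^t .$$
Then $\mathcal R_t^\perp=\bigoplus_{|J|\ge2}\mathcal B_J^t$, and for some $\mathcal K_t\subseteq\mathcal B_\emptyset^t$,
$$\mathcal R_t\ominus\mathcal R_{t-1}=\mathcal K_t\oplus\bigoplus_j\Big[(W_j^t)^\perp\otimes\big(W_{-j}^t\ominus W_{-j}^{t-1}\big)\Big]. \tag{6.6}$$
The component of $X_0$ in $\mathcal K_t$ is $\mathcal F_t$-measurable. In orthonormal bases, the component of $X$ in the $j$-th bracket is a matrix $Y_j=H_j^tB_j^t+G_j$. The $G_j$ are independent standard Gaussian matrices, $B_j^t$ is $\mathcal F_t$-measurable, and
$$B_j^t(B_j^t)^\top=n_j(E_j^t)^{1/2}\big[\Phi_j(P^t)-\Phi_j(P^{t-1})\big](E_j^t)^{1/2}. \tag{6.7}$$
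Since $\mathrm{Mat}_j(X)W_{-j}^{t-1}\subseteq W_j^t$, we have $W_j^{t+1}=W_j^t\oplus\operatorname{col}Y_j$.

Passing to $\mathcal F_{t+1}$ reveals the noise in $\mathcal K_t$, the matrices $Y_j$, and $\Pi_{\operatorname{col}Y_j}H_j^t$. Given $\mathcal F_t$, the pairs $(H_j^t,Y_j)$ are independent of one another and of the noise in $\mathcal K_t$. Each pair is invariant in law under rotations of $(W_j^t)^\perp$. After conditioning, the rest of $H_j^t$ is therefore invariant under rotations of $(W_j^{t+1})^\perp$, which gives (a). Given $\mathcal F_t$, the noise in $\mathcal R_t^\perp$ is independent of all these variables, which gives (b).

*Step 2: the remaining blocks are weak.* Let $\Delta_j^t=P_j^t-P_j^{t-1}$. We show by induction that w.h.p.
$$\Delta_j^t\lesssim\theta^{-t}Q_j+n_j^{-1/2}D_j,\qquad0\le t\le L. \tag{6.8}$$
The case $t=0$ is immediate. Suppose (6.8) holds up to time $t$. Then $P_j^t\lesssim Q_j$ by (6.1). Telescoping the tensor product, and then using (2.1), (2.3) and Lemma 2.1, we find
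$$\begin{aligned}\Phi_j(P^t)-\Phi_j(P^{t-1})&\lesssim\theta^{-t}\Phi_j(Q)+\sum_{l\ne j}n_l^{-1/2}\,\Phi_j(Q^{\{j,l\}})\\&\lesssim\theta^{-t-1}\Gamma_j+\theta^{-1}n_j^{-1/2}D_j^{-1}.\end{aligned}$$
As $E_j^t\preceq D_j$, we have $(E_j^t)^{1/2}D_j^{-1}(E_j^t)^{1/2}\preceq I$. Since $\Gamma_j=D_j^{-1}-I$, we also have $(E_j^t)^{1/2}\Gamma_j(E_j^t)^{1/2}\preceq P_j^t$. By (6.7),
$$n_j^{-1}B_j^t(B_j^t)^\top\lesssim\theta^{-t-1}P_j^t+\theta^{-1}n_j^{-1/2}I. \tag{6.9}$$
Apply Lemma 1.2 to $Y_j$ inside $(W_j^t)^\perp$. Since $\psi(\Lambda)\preceq\Lambda$, w.h.p.
$$\Delta_j^{t+1}=(E_j^t)^{1/2}\psi(\Lambda)(E_j^t)^{1/2}\lesssim\theta^{-t-1}P_j^tE_j^t+n_j^{-1/2}E_j^t .$$
The matrices $P_j^t$ and $E_j^t$ commute, and $P_j^tE_j^t\preceq P_j^t\lesssim Q_j$. This completes the induction. Using $P_j^tE_j^t\preceq D_j$ instead gives $\Delta_j^{t+1}\preceq o(1)D_j$, and hence
$$E_j^L\succeq(1-o(1))D_j. \tag{6.10}$$

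From now on we drop the superscript $L$. By Step 1,
$$X=M+\sum_{J\ne\emptyset}\Big(\bigotimes_{j\in J}H_j\Big)S_J+\Pi_{\mathcal R_{L-1}^\perp}Z, \tag{6.11}$$
where $M$ and the tensors $S_J$ are $\mathcal F_L$-measurable. The term $J=\{j\}$ is the component of $X_0$ in the $j$-th bracket of (6.6) at $t=L$, so $\|S_{\{j\}}\|_F=\|B_j^L\|_F$. For $|J|\ge2$, the term is the component of $X_0$ in $\mathcal B_J$, so $\|S_J\|_F^2=e_J(P^L)\lesssim e_J(Q)$. Since $\theta^L\ge N$, (6.9) and Lemma 2.1 give, w.h.p.,
$$\|S_J\|_F^2\lesssim N^{-\delta}N(J)^{1/2}\qquad\text{for all }J\ne\emptyset. \tag{6.12}$$

*Step 3: the frames $H_j$ are hard to find.* Fix an axis $i$. Let $A$ be a matrix with $n_i$ rows and $\|A\|_F\le1$, computed in polynomial time from $X,S,W_1,\dots,W_k$. We claim that
$$\|A^\top H_i\|_F\le n_i^{-1/8}\quad\text{w.h.p.} \tag{6.13}$$
Suppose instead that the inequality fails with probability at least $\varepsilon_0>0$ along a subsequence.

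Let $\sigma=\min(\delta,c_0)$, $\eta=\sigma/(10k)$, and $d=\lfloor N^{\eta/3}\rfloor$. Let $w_j$ be the largest even integer with $d^{w_j}\le n_j/(2r)$. The $w_j$ are bounded, and for large $N$ they are positive and satisfy
$$n_jN^{-\eta}\le d^{w_j}\le n_j/(2r). \tag{6.14}$$
For equal axis lengths $n$, take instead $d=\lfloor\sqrt{n/(2r)}\rfloor$ and $w_j=2$, which also satisfy (6.14). Pass to a further subsequence on which the $w_j$ are constant and $d$ is strictly increasing. Put $K=\sum_jw_j$. We construct a test that contradicts the conjecture for $K$ and $\eta$, using $S$ and $Q$ as advice.

Split the order-$K$ input into $2^k$ copies, one for each nonempty $J$ and one held out. Tracing out a pair of axes and dividing by $\sqrt d$ keeps the noise i.i.d. standard Gaussian. It turns a signal $\beta y^{\otimes m}$ into $\beta d^{-1/2}y^{\otimes(m-2)}$.

Trace copy $J$ down to order $w(J)=\sum_{j\in J}w_j$. With $h_j=y^{\otimes w_j}$, its signal under the alternative is $\beta_J\bigotimes_{j\in J}h_j$, where for large $N$
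$$\beta_J^2=2^{-k}d^{\,w(J)/2-2\eta}\ge N^{-\sigma/6}N(J)^{1/2}.$$
Trace the held-out copy down to order $w_i$, obtaining a vector $x$. Under the alternative, $x=\beta_{\{i\}}h_i+g$, with $g$ standard Gaussian and $\beta_{\{i\}}\ge n_i^{1/6}$. Under the null, $x=g$.

The test now samples its own instance of Step 1. It retains only the subspaces, $M$, and the $S_J$. If $\|S_J\|_F>\beta_J$ for some $J$, it accepts the null; by (6.12), this has probability $o(1)$. Otherwise it mixes copy $J$ with fresh noise to lower its signal strength to $\|S_J\|_F$, keeping unit noise variance. Call the result $T_J$, and omit any $J$ with $S_J=0$.

Draw independent uniformly random isometries $O_j:\mathbb R^r\otimes\mathbb R^{d^{w_j}}\to W_j^\perp$, which exist by (6.14). Define linear maps $\iota_J$ on product vectors by
$$\iota_J\Big(\bigotimes_{j\in J}z_j\Big)=\Big(\bigotimes_{j\in J}O_j(I_r\otimes z_j)\Big)\frac{S_J}{\|S_J\|_F}.$$
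Each $\iota_J$ is an isometry, because $(I_r\otimes z)^\top O_j^\top O_j(I_r\otimes z')=\langle z,z'\rangle I_r$. Their ranges are mutually orthogonal subspaces of $\mathcal R_{L-1}^\perp$. Let $Z'$ be fresh standard Gaussian noise on the orthogonal complement of these ranges in $\mathcal R_{L-1}^\perp$, and set
$$X'=M+\sum_J\iota_J(T_J)+Z'.$$

Under the alternative, the matrices $H_j'=O_j(I_r\otimes h_j)$ are independent uniform frames in $W_j^\perp$. Given $y$ and the $O_j$, the noise in $X'$ is standard Gaussian on $\mathcal R_{L-1}^\perp$. By (6.11), the pair $(X',H')$ has exactly the conditional law of $(X,H)$ given $\mathcal F_L$.

Compute $A$ from $X'$, and reject the null if $\|A^\top O_i(I_r\otimes x)\|_F>\log N$. Under either hypothesis, $g$ is independent of $(A,O_i)$, so
$$\mathbf E\,\|A^\top O_i(I_r\otimes g)\|_F^2=\mathbf E\,\|O_i^\top A\|_F^2\le1 .$$
The test therefore rejects with probability $o(1)$ under the null. Under the alternative, with probability at least $\varepsilon_0-o(1)$,
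$$\beta_{\{i\}}\|A^\top H'_i\|_F\ge n_i^{1/24}\gg\log N,$$
and so the test rejects with probability at least $\varepsilon_0-o(1)$. Since $N\le d^{O(1)}$, it runs in polynomial time. This contradiction proves (6.13).

*Step 4: conclusion.* Let $\Pi'$ project onto $(\widetilde W_j+W_j)\ominus W_j$. Its rank is $N^{o(1)}$, so (6.13), applied to a multiple of $\Pi'$, gives $\|\Pi'H_j\|_F=o(1)$ w.h.p. Thus
$$U_j^\top(I-\Pi_{\widetilde W_j})U_j\succeq E_j^{1/2}(I-H_j^\top\Pi'H_j)E_j^{1/2}\succeq(1-o(1))E_j,$$
and (4.1) follows from (6.10).

For $J\ne\emptyset$, let $\widetilde X_J$ and $X_{0,J}$ be the components of $\widetilde X$ and $X_0$ in $\mathcal B_J$, and let $j=\min J$. The columns of $\mathrm{Mat}_j(X_{0,J})$ lie in $\operatorname{col}H_j$. Applying (6.13) to a multiple of $\mathrm{Mat}_j(\widetilde X_J)$ shows that w.h.p.
$$|\langle\widetilde X_J,X_{0,J}\rangle|\le n_j^{-1/8}\|\widetilde X_J\|_F\|X_{0,J}\|_F .$$
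Hence $\|\widetilde X_J-X_{0,J}\|_F^2\ge(1-n_j^{-1/4})\|X_{0,J}\|_F^2$. Summing over $J$ gives
$$\|\widetilde X-X_0\|_F^2\ge(1-o(1))\Big\langle S,\Big(I-\bigotimes_jP_j^L\Big)S\Big\rangle\ge(1-o(1))R(\theta),$$
where the last step uses (6.10) and Lemma 2.2.

*Step 5: supersymmetric signals.* Here all the $Q_j$ coincide. Use one frame and one subspace for all axes, with $W^{t+1}=W^t+\sum_j\operatorname{col}Y_j$. The brackets in (6.6) are still orthogonal, so
$$[Y_1\ \cdots\ Y_k]=H^t[B_1^t\ \cdots\ B_k^t]+G$$
with $G$ standard Gaussian. Steps 1 and 2 apply to this concatenated matrix, with an extra factor $k$ in (6.9). In Step 3, use the same isometry $O$ on every axis, so that all the $H_j'$ equal one uniform frame. Step 4 is unchanged. □

**Proof of Theorem 5.1.** For the upper bound, let $\theta=p^{-C}$ as in Theorem 3.1. For $i\ne j$, Lemma 2.1 gives
$$\Big\langle S,\Big((I-Q_i)\otimes\bigotimes_{l\ne i,j}Q_l\Big)S\Big\rangle=e_{\{i\}}(Q)+e_{\{i,j\}}(Q)\lesssim n. \tag{6.15}$$
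Let $s\bigotimes_lx_l$ be either term of $S$, and put $q_l=x_l^\top Q_lx_l\ge n^{-1/2}/2$. On axis $j$ use $I\succeq zz^\top$, where $z$ is a unit vector orthogonal to the factor of the other term. Since $\langle z,x_j\rangle^2\ge3/4$,
$$s^2(1-q_i)\prod_{l\ne i,j}q_l\lesssim n\qquad\text{for all }i\ne j. \tag{6.16}$$

Call the term *exposed* if $s^2\prod_{l\ne i,j}q_l\ge n^{1+c}$ for some pair $i\ne j$ and a fixed $c>0$. For an exposed term, (6.16) first gives $q_i,q_j\to1$. Applied to the pairs $(l,j)$, it then gives $q_l\to1$ for every $l$. A last application gives $s^2(1-q_l)\lesssim n$ for every $l$. An exposed term therefore has squared norm $\lesssim n$ in the quadratic form $I-\bigotimes_lQ_l$.

The first spike is exposed, since $\lambda^2n^{-(k-2)/2}\ge n^{1+2\delta}$. Thus $u_l^\top(I-Q_l)u_l\lesssim n/\lambda^2\le n^{-1/2-2\delta}$. By Cauchy–Schwarz,
$$(v_l^\top Q_lv_l)^{1/2}\ge|v_l^\top Q_lu_l|\ge|\langle u_l,v_l\rangle|-o(n^{-1/4}).$$
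Together with $v_l^\top Q_lv_l\ge n^{-1/2}/2$, this gives $v_l^\top Q_lv_l\ge\gamma_l^2/4$. If $\mu\ge n^\delta\mu_*$, the second spike is exposed through the pair $(k-1,k)$. The triangle inequality gives $R(\theta)\lesssim n$, and Theorem 3.1 applies.

For the lower bound, let $\theta=n^\delta$. Put $g_j=\gamma_j$ for $j<k$ and $g_k=\gamma_{k-1}$, and define
$$\bar\Gamma_j=2\theta\lambda^2u_ju_j^\top+2g_j^2I .$$
Then $v_l^\top\psi(\bar\Gamma_l)v_l\le3g_l^2$ and $\prod_{l\ne j}g_l^2\le ng_j^2/\mu_*^2$. Therefore
$$\theta\,\Phi_j(\psi(\bar\Gamma))\preceq2\theta\lambda^2u_ju_j^\top+2\cdot3^{k-1}\theta(\mu/\mu_*)^2g_j^2\,I .$$
If $\mu\le n^{-\delta}\mu_*$, the last term is $o(g_j^2)I$. As $n^{-1/2}\le g_j^2$, the tuple $\bar\Gamma$ is a supersolution. Hence $I-Q_1(\theta)\succeq\frac23(I-u_1u_1^\top)$, which gives $R(\theta)\ge\mu^2/2$. Theorem 4.1 completes the proof. □

**Proof of Theorem 5.2.** In both cores, the indices of any two nonzero entries differ in at least two positions. The iteration defining $\Gamma(\theta)$ therefore stays diagonal.

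For $S$, take $\theta=n^\delta$ with $0<\delta<\frac32-2a$. Then $\bar\Gamma_j=\operatorname{diag}(1+\theta n,\,1+\theta n,\,2n^{-1/2})$ is a supersolution, because $4\theta n^{2a-2}\le n^{-1/2}$ for large $n$. Hence $R(\theta)\ge(1-o(1))n^{2a}$, and Theorem 4.1 applies.

For $S'$, take $\theta=p^{-C}$. Since the $Q_l$ are diagonal, the left-hand side of (6.15) is a sum of nonnegative contributions, one for each entry of the core. Thus (6.16) holds for each entry.

The entries $111$ and $222$ are exposed, so $(Q_2)_{11}$ and $(Q_3)_{22}$ tend to one. By (2.1), the entry $312$ then forces $(Q_1)_{33}\gtrsim n^{2b-1}$. Since $2a+2b-1>1$, the entry $333$ is exposed as well. The entry $312$ contributes at most $n^{2b}\le n$ to $R(\theta)$. Therefore $R(\theta)\lesssim n$, and Theorem 3.1 applies. □

## References

[1] A. Anandkumar, Y. Deng, R. Ge, H. Mobahi. Homotopy analysis for tensor PCA. COLT, 2017.

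[2] G. Ben Arous, C. Gerbelot, V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162.

[3] G. Ben Arous, D. Z. Huang, J. Huang. Long random matrices and tensor unfolding. *Ann. Appl. Probab.*, 2023.

[4] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[5] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. COLT, 2020.

[6] M. Brennan, G. Bresler, W. Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. COLT, 2018.

[7] G. Bresler, A. Harbuzova. Average-case reductions for $k$-XOR and tensor PCA. arXiv:2601.19016.

[8] T. T. Cai, A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.*, 2018.

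[9] M. J. Feldman, D. L. Donoho. Sharp recovery thresholds of tensor PCA spectral algorithms. NeurIPS, 2023.

[10] S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm, D. Steurer. The power of sum-of-squares for detecting hidden structures. FOCS, 2017.

[11] S. Hopkins, T. Schramm, J. Shi, D. Steurer. Fast spectral algorithms from sum-of-squares proofs. STOC, 2016.

[12] J. Kadmon, S. Ganguli. Statistical mechanics of low-rank tensor decomposition. NeurIPS, 2018.

[13] S. Kumar, X. Luo, H. Xu, C. M. Madrid Padilla, O. H. Madrid Padilla, D. Wang. Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382.

[14] D. Kunisky, A. Wein, A. Bandeira. Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

[15] T. Lesieur, L. Miolane, M. Lelarge, F. Krzakala, L. Zdeborová. Statistical and computational phase transitions in spiked tensor estimation. ISIT, 2017.

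[16] Z. Li. A smooth computational transition in tensor PCA. arXiv:2509.09904.

[17] Y. Qi, A. Decurninge. Statistical limits in random tensors with multiple correlated spikes. arXiv:2503.03356.

[18] E. Richard, A. Montanari. A statistical model for tensor PCA. NeurIPS, 2014.

[19] S. Sarao Mannelli, G. Biroli, C. Cammarota, F. Krzakala, P. Urbani, L. Zdeborová. Marvels and pitfalls of the Langevin algorithm in noisy high-dimensional inference. *Phys. Rev. X*, 2020.

[20] B. Savas, L. Eldén. Krylov-type methods for tensor computations I. *Linear Algebra Appl.*, 2013.

[21] N. Vannieuwenhoven, R. Vandebril, K. Meerbergen. A new truncation strategy for the higher-order singular value decomposition. *SIAM J. Sci. Comput.*, 2012.

[22] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[23] A. Zhang, D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory*, 2018.

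[24] Rigorous state evolution for general-core asymmetric multilinear AMP. arXiv:2612.32051.
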